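\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\risk}{\mathcal{E}}
\newcommand{\cov}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\T}{\mathsf{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\begin{document}
\title{The Posterior Risk of Overall Convex Models\\ and Its Entropy Bounds}
\author{Claude}
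\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A convexity-preserving penalty, such as that of the convexly constrained LiGME model, can be nonconvex and still give a log-concave posterior distribution. We study how accurate such posteriors can be under white Gaussian noise of known variance. The penalty and the constraints are fixed before the observation, and the criterion is the worst-case mean squared error of the fitted vector. We prove a Fano-type lower bound for every overall convex model, using a new entropy estimate for log-concave measures. We also design a penalty that matches this bound, up to logarithmic factors, on a family of bounded symmetric signal classes.

The following consequences for denoising hold up to logarithmic factors. For $k$-sparse vectors in $\R^n$, the optimal error is $\sqrt{kn}$ for a posterior draw and $k^{2/3}n^{1/3}$ for the posterior mean, while a minimizer attains $k$. A suitably tuned Moreau enhanced $l_1$-norm is optimal at every signal strength. For sufficiently strong and sparse signals it is polynomially better than every convex penalty. For images of bounded total variation, a box constraint improves both optimal exponents.
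\end{abstract}

\section{Introduction}
Consider the task of estimating $x^\star\in\mathcal X$ from
\begin{align}
y=Ax^\star+\eps\in\mathcal Y,
\end{align}
where $\mathcal X$ and $\mathcal Y$ are finite dimensional real Hilbert spaces, $A$ is a known linear operator, and $\eps$ is white Gaussian noise normalized to unit variance. A priori knowledge on $x^\star$ is usually encoded in a cost function
\begin{align}\label{eq:J}
J_y(x):=\tfrac12\norm{y-Ax}^2+\Omega(x),
\end{align}
where $\Omega$ collects the regularizers and the indicator functions of the constraints.

The model \eqref{eq:J} is \emph{overall convex} if $J_y$ is convex. This does not require $\Omega$ to be convex. Convexity-preserving penalties \cite{BZ,MC,GMC} spend the curvature of the least-squares term to reduce bias. The LiGME model \cite{LiGME} and its convexly constrained extension (cLiGME) by Yata, Yamagishi and Yamada \cite{cLiGME} do so systematically with
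\begin{align}
\Omega&=\mu\Psi_B\circ\mathfrak L+\iota_{\mathbf C}\circ\mathfrak C,\label{eq:cligme}\\
\Psi_B&:=\Psi-\min_v\left[\Psi(v)+\tfrac12\norm{B(\cdot-v)}^2\right].\nonumber
\end{align}
Here $\Psi$ is a convex function, $\mathbf C$ is a closed convex set, and $B,\mathfrak L,\mathfrak C$ are linear. Overall convexity holds if $A^*A\succeq\mu\mathfrak L^*B^*B\mathfrak L$.

Overall convexity also makes the posterior density, proportional to $e^{-J_y}$, log-concave. Proximal sampling algorithms for imaging rely on this property \cite{DMP}. One can then use posterior draws to express uncertainty, or replace the minimizer by the posterior mean. The merits of this replacement have long been debated \cite{LM,BL}.

For particular convex penalties, the posterior is known to behave badly. Total variation (TV) priors lose edge preservation under refinement of the grid \cite{LS}. The closest result to ours, by Castillo, Schmidt-Hieber and van der Vaart \cite{CSV}, shows that the posterior of the Lasso is spread far more widely than the error of its minimizer. Positive results include contraction rates for $p$-exponential priors \cite{ADH} and a Bernstein--von Mises theorem for log-concave posteriors \cite{Brunel}. These results leave open whether a better $\Psi$, a nonconvex enhancement, or more constraints could repair the posterior. One might expect so, because in denoising the Bayes estimator of an arbitrary prior is the \emph{minimizer} of an overall convex model \cite{GN}.

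In this paper, we bound the accuracy of all overall convex posteriors at once. Let $\alpha=1$ refer to a posterior draw and $\alpha=2$ to the posterior mean. Suppose that a signal class contains $e^H$ well separated signals at distance $R$ from a reference signal. Fano's inequality forces a squared error of order $R^2$ when $R^2\lesssim H$. If these signals spread evenly over $d$ dimensions, we show that overall convexity forces the same error, up to logarithmic factors, whenever
\begin{align}\label{eq:law}
R^2\lesssim H^{\frac{\alpha}{\alpha+1}}\,d^{\frac1{\alpha+1}}
\end{align}
(see Theorem \ref{thm:fano}). The main tool is a packing bound for the means of log-concave measures (see Theorem \ref{thm:geo}). We then give a general design of $\Omega$ and determine the optimal risk, up to logarithmic factors, for the symmetric classes of Definition \ref{def:sym} (see Theorem \ref{thm:main}). Section \ref{sec:ex} applies the bounds to sparse vectors, low-rank matrices and images. It quantifies what Moreau enhancement and hard constraints each contribute.

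\section{Preliminaries}
The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. The closed Euclidean unit ball is $\Ball$, and $\cov(S,r)$ is the least number of closed balls of radius $r$ that cover $S$. A set is \emph{$t$-separated} if its distinct points are at least $t$ apart. For a standard Gaussian vector $g$, let $\mathrm w(S):=\E\sup_{v\in S}\ip gv$.

We denote differential entropy by $h$ and relative entropy by $\KL$. Relative entropy does not increase under measurable maps. For probability measures $\nu',\nu$, a function $f$ and an event $F$,
\begin{align}
\textstyle\int f\,d\nu'&\le\KL(\nu'\|\nu)+\log\textstyle\int e^f d\nu,\label{eq:DV}\\
\nu'(F)\log(1/\nu(F))&\le\KL(\nu'\|\nu)+\log2.\label{eq:event}
\end{align}
A probability measure is \emph{log-concave} if it has a density $e^{-V}$, with $V$ convex, on some affine subspace.

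\begin{fact}[Log-concave measures]\label{fact:lc}
Let $X\in\R^n$ have a log-concave law $\nu$ with covariance $\Sigma$.
\begin{enumerate}[\upshape(a)]
\item \cite{BGVV} Affine images of $X$ are log-concave. For convex sets $U,U'$ and $\lambda\in(0,1)$,
$\nu((1-\lambda)U+\lambda U')\ge\nu(U)^{1-\lambda}\nu(U')^\lambda$.
\item \cite{BGVV} If $n=1$ and $\Sigma=\sigma^2>0$, then $\E e^{|X-\E X|/(C\sigma)}\le2$, $\sigma\le C\,\E|X|$, and $\Prob(X\ge\E X)\ge1/e$.
\item (Slicing theorem \cite{KL}.) If $\Sigma$ is nonsingular, the density is at most $C^n(\det\Sigma)^{-1/2}$. Hence $h(X)\ge\frac12\log\det\Sigma-Cn$.
\item \cite{EL,Klartag} If $\Sigma\preceq\sigma^2\Id$ and $\Theta\subset\Ball$ is finite and nonempty, then\footnote{Eldan and Lehec \cite{EL} prove $\E\norm X_*\le C\tau_n\sqrt{\log 3n}\,\E\norm g_*$ for isotropic log-concave $X$ and every norm, hence every seminorm. Here $\tau_n$ is the largest Frobenius norm of $M=\E[\ip X\theta XX^\T]$ over such $X$ and unit vectors $\theta$. The Poincar\'e constant $C_P$ satisfies $\norm M_F^4\le\operatorname{Var}\ip X{MX}\le4C_P\norm M_F^2$, and $C_P\lesssim\log3n$ by \cite{Klartag}. Thus $\tau_n\lesssim\sqrt{\log 3n}$, and the Gaussian maximal inequality gives (d).}
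\[
\E\max_{\theta\in\Theta}|\ip{X-\E X}\theta|\lesssim\sigma\log(3n)\sqrt{\log(2|\Theta|)}.
\]
\end{enumerate}
\end{fact}

\begin{fact}[Gaussian width]\label{fact:g}
Let $S\subset\R^n$ be nonempty and compact.
\begin{enumerate}[\upshape(a)]
\item (Sudakov and Dudley \cite{Ver}.) If $S$ contains $M$ points that are $t$-separated, then
\[
t\sqrt{\log M}\lesssim\mathrm w(S)\lesssim\textstyle\int_0^\infty\sqrt{\log\cov(S,s)}\,ds.
\]
\item (McMullen and Vitale \cite{Vitale}.)
\[
\E\exp\sup_{v\in S}\left(\ip gv-\tfrac12\norm v^2\right)\le e^{\mathrm w(S)}.
\]
\end{enumerate}
\end{fact}

\section{Posterior risk and its entropy bounds}
All proofs are given in the appendices.

\subsection{Overall convex posteriors}
\begin{problem}[Optimal posterior risk]\label{prob}
Identify $\operatorname{ran}A$ with $\R^n$. Call $\Omega:\mathcal X\to(-\infty,\infty]$ \emph{admissible} if it does not depend on $y$ and, for every $y$, the function $J_y$ is proper and convex and $e^{-J_y}$ is integrable on the affine hull of $\operatorname{dom}\Omega$. Let $\pi_y$ be the law of $Ax$ when $x$ has density proportional to $e^{-J_y}$. Let $m(y)$ and $\Sigma(y)$ be its mean and covariance. For a nonempty class $K\subset\R^n$ of possible values of $Ax^\star$, define
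\begin{align*}
\risk_1(\Omega,K)&:=\sup_{x\in K}\E\textstyle\int\norm{u-x}^2\,\pi_{x+\eps}(du),\\
\risk_2(\Omega,K)&:=\sup_{x\in K}\E\norm{m(x+\eps)-x}^2.
\end{align*}
For $\alpha\in\{1,2\}$, find $\risk^*_\alpha(K):=\inf_\Omega\risk_\alpha(\Omega,K)$, where the infimum is over admissible $\Omega$.
\end{problem}

\begin{remark}[Scope of Problem \ref{prob}]
Every overall convex cLiGME model with a normalizable posterior is admissible, whatever its penalties and constraints. The function $\Omega$ may depend on $A$ and $K$.

The component of $y$ orthogonal to $\operatorname{ran}A$ does not affect $\pi_y$. An admissible denoising penalty $\Omega'$ on $\R^n$ is realized by $\Omega'\circ A+\iota_{(\operatorname{null}A)^\perp}$. Finally, $\risk_2\le\risk_1$, and translating $\Omega$ shows that $\risk^*_\alpha$ is invariant under translations of $K$.
\end{remark}

The two risks constrain the posterior covariance in different ways.

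\begin{lemma}[Basic properties]\label{lem}
Let $\Omega$ be admissible and $\bar\Sigma:=\E\Sigma(\eps)$.
\begin{enumerate}[\upshape(a)]
\item Every $\pi_y$ is log-concave. There is a smooth convex $\Lambda$ such that $\pi_y(du)=e^{\ip yu-\Lambda(y)}\pi_0(du)$, $m=\nabla\Lambda$ and $\Sigma=\nabla^2\Lambda$.
\item $\KL(\pi_{x+z}\|\pi_z)\le\ip x{m(x+z)-m(z)}$ for all $x,z\in\R^n$.
\item $\tr(\bar\Sigma^\alpha)\le\risk_\alpha(\Omega,\{0\})$ for $\alpha\in\{1,2\}$.
\end{enumerate}
\end{lemma}

\subsection{A Fano-type inequality for overall convex models}
The next theorem limits the number of places to which the mean of a log-concave measure can move at a given cost in relative entropy.

\begin{theorem}[Packing of means]\label{thm:geo}
Let $\nu,\nu_1,\dots,\nu_M$ be log-concave probability measures on $\R^n$, and let $q\ge1$. Suppose that $\nu$ has covariance at most $\sigma^2\Id$, that $\KL(\nu_i\|\nu)\le q$ for all $i$, and that the means of $\nu_1,\dots,\nu_M$ are pairwise at least $t$ apart. Then
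\begin{align}
t^2\min\{\log M,q\}\le C\sigma^2q^2\log^6(3nq).
\end{align}
\end{theorem}

Theorem \ref{thm:geo} is related to Sudakov minoration for log-concave measures \cite{Latala} and to covering estimates for their centroid bodies \cite{MMP}. The Euclidean estimates in \cite{MMP} contain a power of $n$ in the radius or in the exponent. Here the dependence on $n$ is logarithmic, which the next theorem needs.

\begin{theorem}[Entropy forces posterior variance]\label{thm:fano}
Let $\Omega$ be admissible, $R\ge1$, $\delta\in(0,1]$, $H\ge\log2$ and $\ell:=\log(3nR)$. Let $\xi\in R\Ball$ be a random vector, independent of $\eps$, such that
\begin{align}\label{eq:small}
(\forall v\in\R^n)\quad\Prob(\norm{\xi-v}<\delta R)\le e^{-H}.
\end{align}
Assume that
\begin{align}\label{eq:acc}
\max\{\E\norm{m(\xi+\eps)-\xi}^2,\ \E\norm{m(\eps)}^2\}\le\frac{\delta^2R^2}{1200}.
\end{align}
Then,
\begin{enumerate}[\upshape(a)]
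\item $\E\ip\xi{\bar\Sigma\xi}\ge c\,\delta^4H/\ell^6$.
\item If moreover $\E\xi\xi^\T\preceq(R^2/d)\Id$, then for $\alpha\in\{1,2\}$,
\[
\risk_\alpha(\Omega,\{0\})\ge c\,d\left(\frac{\delta^4H}{R^2\ell^6}\right)^{\alpha}.
\]
\end{enumerate}
\end{theorem}

For fixed $\delta$, either the error is of order $R^2$ or the bound in (b) holds. Equating the two gives \eqref{eq:law}. The following special case suffices for most of our examples.

\begin{corollary}[Random spikes]\label{cor:spike}
Let $e_1,\dots,e_d\in\R^n$ be orthonormal, and let $S$ be a random $k$-subset of $\{1,\dots,d\}$ that contains each index with probability $k/d$. Let $\lambda>0$ satisfy $k\lambda^2\ge1$. If $K$ contains a point $x_0$ and all possible values of $x_0+\lambda\sum_{j\in S}\pm e_j$, then
\[
\risk^*_\alpha(K)\ge c\min\left\{k\lambda^2,\ \frac{d}{\lambda^{2\alpha}\log^{6\alpha}(3nk\lambda^2)}\right\}.
\]
\end{corollary}

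\subsection{How to choose $\Omega$ to match the lower bound}
For a probability vector $p$ on a finite set $T\subset\R^n$, let
\[
w_p:=\textstyle\sum_{t\in T}p_t\,t,\qquad V_p:=\sum_{t\in T}p_t\norm{t-w_p}^2.
\]

\begin{proposition}[A convexity-preserving penalty for a finite set]\label{prop}
Let $A=\Id$, $a>0$, $a^2\le1/2$ and $\kappa:=1-a^2$. Then
\begin{align}\label{eq:design}
\Omega(u):=\min_p\left[\frac{\kappa}{2a^2}\norm{u-w_p}^2+\frac14V_p\right]
\end{align}
is admissible. For every $x\in\R^n$ and $\alpha\in\{1,2\}$,
\[
\risk_\alpha(\Omega,\{x\})\lesssim1+\min_{t\in T}\norm{x-t}^2+\frac{\log|T|}{a^2}+na^{2\alpha}.
\]
\end{proposition}

The variance term in \eqref{eq:design} comes from $Q$-aggregation \cite{DRZ}, and the whole expression is a Lasry--Lions regularization \cite{LL} of $\iota_T$. Our use of Fact \ref{fact:g}(b) to integrate a maximum of Gaussian densities follows an idea from universal coding \cite{Mourtada}.

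For a general class, we measure the entropy that remains after the best $d$ directions have been removed:
\[
H_d(r):=\min_{\dim E\le d}\log\cov(P_{E^\perp}K,r).
\]
Here $E$ ranges over subspaces and $P_{E^\perp}$ is the orthogonal projection onto $E^\perp$. Let $r_\alpha(K)$ be the infimum of all $r\ge1$ such that
\begin{align}\label{eq:fix}
d\,H_d(r)^\alpha\le r^{2\alpha+2}\quad\text{for all integers }d\ge r^2.
\end{align}
This condition takes the place of the classical minimax balance $\log\cov(K,r)\le r^2$ \cite{YB}.

\begin{definition}[Symmetric class]\label{def:sym}
A nonempty set $K\subset\R^n$ is a \emph{symmetric class} if
\begin{enumerate}[\upshape(i)]
\item $sK\subset K$ for all $s\in[0,1]$;
\item every $u\in K-K$ is a sum of four points of $K\cap\norm u\Ball$;
\item some compact group $\mathcal G$ of orthogonal maps preserves $K$, and $PK\subset K$ for every orthogonal projection $P$ commuting with $\mathcal G$.
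\end{enumerate}
\end{definition}

One example is a convex set invariant under coordinate sign changes, as is its subset of $k$-sparse vectors. Another is an origin-symmetric convex set invariant under an irreducible compact group of orthogonal maps. A third is the set of matrices of rank at most $k$ in a ball of a unitarily invariant norm. For (ii) in the sparse and low-rank cases, split $u$ into two parts by coordinates or singular values, and halve each part.

\begin{theorem}[Entropy bounds for the optimal risk]\label{thm:main}
Let $\alpha\in\{1,2\}$.
\begin{enumerate}[\upshape(a)]
\item For every nonempty $K\subset\R^n$,
\[
\risk^*_\alpha(K)\le C\,r_\alpha(K)^2\log(3n).
\]
\item For every symmetric class $K\subset D\Ball$ with $D\ge1$,
\[
1+\risk^*_\alpha(K)\ge c\,r_\alpha(K)^2\log^{-7\alpha}(3nD).
\]
\end{enumerate}
\end{theorem}

\section{Sparsity-rank-aware examples}\label{sec:ex}
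In this section, $A=\Id$ and $\ell:=\log(3n)$. We first determine the benefit of Moreau enhancement.

\begin{corollary}[Sparse vectors of given strength]\label{cor:sparse}
Let $1\le k\le n$ and $\tau\ge0$. Let $K_\tau\subset\R^n$ consist of the vectors with at most $k$ nonzero entries, each of magnitude at least $\tau$. Set $\lambda_0:=(n/k)^{1/(2\alpha+2)}$ and $\lambda:=\max\{\tau,\lambda_0\}$.
\begin{enumerate}[\upshape(a)]
\item Every admissible $\Omega$ satisfies
\[
\risk_\alpha(\Omega,K_\tau)\ge c\,(k+n\lambda^{-2\alpha})\,\ell^{-6\alpha}.
\]
\item The penalty $\Omega=\mu(\norm\cdot_1)_B$ with $\mu=\lambda/4$ and $B=(2\mu)^{-1/2}\Id$ is admissible and satisfies
\[
\risk_\alpha(\Omega,K_\tau)\le C\,(k+n\lambda^{-2\alpha}).
\]
\item Every admissible \emph{convex} $\Omega$ satisfies, for all $\tau$,
\[
\risk_\alpha(\Omega,K_\tau)\ge c\,k^{\frac\alpha{\alpha+1}}n^{\frac1{\alpha+1}}\,\ell^{-6\alpha}.
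\]
\end{enumerate}
\end{corollary}

Thus the enhanced posterior reaches the oracle order $k$ once $\tau\ge(n/k)^{1/(2\alpha)}$. No overall convex model reaches it for polynomially weaker signals when $n/k$ is polynomially large. Convex penalties gain at most logarithmic factors from strong signals.

We next consider $N\times N$ arrays, where $N\ge16$ is a power of two and $n=N^2$. Let $\bar D$ stack the horizontal and vertical difference operators. The box below is the constraint used in the experiments of \cite{cLiGME}:
\begin{align*}
K_{\rm rank}&:=\{x\mid\operatorname{rank}x\le k,\ \norm x\le N\}\quad(1\le k\le N),\\
K_{\rm TV}&:=\{x\mid\norm{\bar Dx}_1\le N\},\\
K_{\rm box}&:=K_{\rm TV}\cap[0.25,0.75]^n.
\end{align*}

\begin{corollary}[Matrices and images]\label{cor:img}
Up to constants and fixed powers of $\ell$, the optimal risks $\risk_2^*$ and $\risk_1^*$ are those in Table \ref{tab}.
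\end{corollary}

\begin{table}[h]
\centering
\caption{Squared errors, up to logarithmic factors}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccc}
Class & Minimizer & Mean ($\risk_2^*$) & Draw ($\risk_1^*$)\\\hline
$k$-sparse & $k$ & $k^{2/3}n^{1/3}$ & $(kn)^{1/2}$\\
$K_{\rm rank}$ & $kN$ & $(kN)^{2/3}n^{1/3}$ & $(kNn)^{1/2}$\\
$K_{\rm TV}$ & $n^{1/2}$ & $n^{3/5}$ & $n^{2/3}$\\
$K_{\rm box}$ & $n^{1/2}$ & $n^{4/7}$ & $n^{3/5}$
\end{tabular}
\end{table}

The minimizer column recalls known upper bounds for the $l_1$-norm \cite{DJ}, the nuclear norm \cite{CP} and TV \cite{HR}. On both image classes, the plain TV minimizer is polynomially more accurate in the worst case than the posterior mean of every admissible model. Knowledge of the box improves both posterior exponents, but does not close this gap.

\section{Conclusion}
We proved that overall convexity ties the variance of a posterior to the entropy of the signals that it can follow. This determines the optimal posterior risks, up to logarithmic factors, for bounded symmetric classes and for the examples in Section \ref{sec:ex}.

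The bounds concern the posterior at the true noise variance with $\Omega$ independent of $y$. They do not address tempered posteriors, data-driven penalties or non-log-concave hierarchical models. The general design \eqref{eq:design} is not claimed to be efficiently computable. The exact logarithmic factors, and a two-sided bound for arbitrary classes, remain open.

\appendices
\section{Proof of Lemma \ref{lem}}
The posterior density of $x$ is proportional to $e^{\ip y{Ax}-J_0(x)}$. Hence (a) follows from Fact \ref{fact:lc}(a), with $\Lambda$ the log-Laplace transform of $\pi_0$. For (b), use the convexity of $\Lambda$ in
\[
\KL(\pi_{x+z}\|\pi_z)=\ip x{m(x+z)}-\Lambda(x+z)+\Lambda(z).
\]

Statement (c) for $\alpha=1$ is the bias--variance decomposition. For $\alpha=2$, assume $\E\norm{m(\eps)}^2<\infty$. Take smooth compactly supported cutoffs $0\le\chi_j\uparrow1$ with $\nabla\chi_j\to0$ uniformly. Integration by parts gives
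\[
\E[\chi_j(\eps)\Sigma(\eps)]=\E[m(\eps)(\chi_j(\eps)\eps-\nabla\chi_j(\eps))^\T].
\]
Since $\Sigma\succeq0$, the limit is $\bar\Sigma=\E[m(\eps)\eps^\T]$. Bessel's inequality then yields $\tr(\bar\Sigma^2)\le\E\norm{m(\eps)}^2$. \qed

\section{Proof of Theorem \ref{thm:geo}}
We may assume that $t>0$, $\sigma=1$ and $\nu$ is centered. After discarding measures, we may also assume $2\le M\le\lceil e^q\rceil$. Put $\ell:=\log(3nq)$. Let $X_i\sim\nu_i$ have mean $v_i$ and covariance $\Sigma_i$. By \eqref{eq:DV} and Fact \ref{fact:lc}(b), $\E|\ip{X_i}\theta|\lesssim q$ for all unit vectors $\theta$. Therefore
\begin{align}\label{eq:crude}
\norm{v_i}\le Cq,\qquad\Sigma_i\preceq Cq^2\Id.
\end{align}

\emph{Step 1: each $\Sigma_i$ has few large eigenvalues.} Let $E_i$ be spanned by the eigenvectors of $\Sigma_i$ with eigenvalue above $C_0^2$. We show that $d:=\dim E_i\le q$ if $C_0$ is a large absolute constant.

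Suppose $d\ge1$, and let $\nu'$ and $\nu_i'$ be the marginals on $E_i$. Since $\nu_i'$ is nondegenerate and $\KL(\nu_i'\|\nu')\le q$, the measure $\nu'$ has a density $e^{-V}$ on $E_i$ with $V$ convex. Its covariance is at most $\Id$, so
\[
V_0:=\inf V\le h(\nu')\le\tfrac d2\log(2\pi e).
\]
For $x_0\in\operatorname{dom}V$, convexity gives $e^{-V(x)/2}\le e^{V(x_0)/2}e^{-V((x+x_0)/2)}$. Hence $\int e^{-V/2}\le2^de^{V_0/2}$. By Gibbs' inequality,
\[
h(\nu_i')\le\tfrac12\textstyle\int V\,d\nu_i'+d\log2+\tfrac12V_0.
\]
Moreover, $\int V\,d\nu_i'=\KL(\nu_i'\|\nu')+h(\nu_i')$. These bounds give $h(\nu_i')\le q+Cd$. On the other hand, Fact \ref{fact:lc}(c) gives $h(\nu_i')\ge d\log C_0-Cd$. Thus $d\le q$ for large $C_0$.

\emph{Step 2: each $v_i$ is near the convex hull of heavy points.} Write $X_i=W_i+Z_i$ with $W_i:=v_i+P_{E_i}(X_i-v_i)$. Then $Z_i$ is centered and log-concave, with covariance at most $C_0^2\Id$. By \eqref{eq:crude} and Step 1, $\norm{W_i-v_i}\le Cq^{3/2}$ with probability at least $0.9$.

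Take a $1$-net of this ball in $v_i+E_i$ that contains $v_i$ and has logarithmic size at most $Cq\ell$. Let $\mathcal W$ be the union of these nets. Then $\log|\mathcal W|\lesssim q\ell$ and $\operatorname{diam}\mathcal W\lesssim q^{3/2}$. For $T\subset\mathcal W$ with $|T|\ge2$, define the seminorm
\[
\norm x_T:=\max_{w\ne w'\in T}\frac{|\ip x{w-w'}|}{\norm{w-w'}}\le\norm x.
\]
By Fact \ref{fact:lc}(d) and Markov's inequality, there is an absolute constant $C_1\ge1$ such that $b_T:=C_1\ell\sqrt{\log|T|}$ satisfies
\begin{align}\label{eq:slab}
\nu(\norm\cdot_T\le b_T)\ge0.9,\qquad\Prob(\norm{Z_i}_T\le b_T)\ge0.9.
\end{align}
Set
\begin{align*}
a&:=2b_{\mathcal W}+1\lesssim q^{1/2}\ell^{3/2},\\
q'&:=\log|\mathcal W|+10(q+1)\lesssim q\ell.
\end{align*}
Let $U_w:=\{x\mid\norm{x-w}_{\mathcal W}\le a\}$, and call $w\in\mathcal W$ \emph{heavy} if $\nu(U_w)\ge e^{-q'}$. Let $\mathcal H$ be the set of heavy points.

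The union $F$ of the sets $U_w$ with $w\notin\mathcal H$ has $\nu(F)\le e^{-10(q+1)}$. So $\nu_i(F)\le0.1$ by \eqref{eq:event}. With probability at least $0.7$, therefore, three events occur together: $W_i$ is within distance $1$ of some $w\in\mathcal W$, $\norm{Z_i}_{\mathcal W}\le b_{\mathcal W}$, and $X_i\notin F$. In that case $X_i\in U_w$, so $w$ is heavy.

Thus the compact convex set $\conv\mathcal H+\Ball$ contains $W_i$ with probability at least $0.7>1-1/e$. By Fact \ref{fact:lc}(b), no hyperplane strictly separates this set from $\E W_i=v_i$. Hence
\begin{align}\label{eq:hull}
v_i\in\conv\mathcal H+\Ball.
\end{align}

\emph{Step 3: the heavy points have small entropy.} Let $T\subset\mathcal H$ be $s$-separated, with $s\ge4a$ and $|T|\ge2$. Put $\lambda:=5b_T/s\in(0,1)$ and
\[
U_w':=\{x\mid\norm{x-\lambda w}_T\le b_T+\lambda a\}\quad(w\in T).
\]
These sets are disjoint, because for distinct $w,w'\in T$,
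\[
\norm{\lambda w-\lambda w'}_T\ge\lambda s>2(b_T+\lambda a).
\]
Each $U_w'$ contains $(1-\lambda)\{\norm\cdot_T\le b_T\}+\lambda U_w$. Fact \ref{fact:lc}(a) and \eqref{eq:slab} give $\nu(U_w')\ge0.9e^{-\lambda q'}$. Summing over $w$ and using $|T|\ge2$, we obtain $\log|T|\le2\lambda q'$. By the definition of $\lambda$,
\begin{align}\label{eq:heavy}
s\sqrt{\log|T|}\lesssim q\ell^2.
\end{align}

\emph{Step 4: conclusion.} Let $\mathcal H'$ be a maximal $4a$-separated subset of $\mathcal H$. By \eqref{eq:heavy},
\[
\sqrt{\log\cov(\mathcal H',s)}\lesssim q\ell^2/\max\{s,4a\}\quad(s>0).
\]
Since $a\ge1$ and $\operatorname{diam}\mathcal H'\lesssim q^{3/2}$, Dudley's inequality gives $\mathrm w(\conv\mathcal H')\lesssim q\ell^3$.

By \eqref{eq:hull}, every $v_i$ is within $5a$ of $\conv\mathcal H'$. If $t\ge20a$, this hull contains $M$ points that are $t/2$-separated, and Sudakov's inequality gives $t\sqrt{\log M}\lesssim q\ell^3$. If $t<20a$, then $t\sqrt q\lesssim q\ell^{3/2}$. \qed

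\section{Proofs of Theorem \ref{thm:fano} and Corollary \ref{cor:spike}}
\emph{Theorem \ref{thm:fano}(a).} Put $t:=\delta R$. The event $\{\norm{m(y)-\xi}<t\}$ has probability at least $3/4$ when $y=\xi+\eps$. It has probability at most $e^{-H}$ when $y=\eps$. The relative entropy between these two laws of $(\xi,y)$ is at most $R^2/2$. Hence \eqref{eq:event} gives $H\le2R^2$.

Take any $\sigma^2>1200\,\E\ip\xi{\bar\Sigma\xi}/t^2$. Let $\Pi(z)$ be the spectral projection of $\Sigma(z)$ for the eigenvalues above $\sigma^2$. Since $\Pi(z)\preceq\Sigma(z)/\sigma^2$, we have $\E\norm{\Pi(\eps)\xi}^2\le t^2/1200$. Call $(x,z)$ \emph{good} if $\norm x\le R$ and
\[
\max\{\norm{m(x+z)-x},\ \norm{m(z)},\ \norm{\Pi(z)x}\}\le t/10.
\]
By Markov's inequality, $(\xi,\eps)$ is good with probability at least $3/4$. Fix $z$ such that $(\xi,z)$ is good with probability at least $3/4$.

Let $x_1,\dots,x_M$ be a maximal $t$-separated set of points $x$ with $(x,z)$ good. By \eqref{eq:small}, $M\ge\frac34e^H$, so $\log M\ge H/2$. Let $\nu$ and $\nu_i$ be the images of $\pi_z$ and $\pi_{x_i+z}$ under $\Id-\Pi(z)$. The covariance of $\nu$ is at most $\sigma^2\Id$. The mean of $\nu_i$ is within $t/5$ of $x_i$, so the means are $t/2$-separated. By Lemma \ref{lem}(b),
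\[
\KL(\nu_i\|\nu)\le R(R+t/5)\le2R^2.
\]
Theorem \ref{thm:geo} with $q=2R^2\ge H$ gives $t^2H\lesssim\sigma^2R^4\ell^6$. Letting $\sigma^2$ decrease to its lower limit proves (a).

\emph{Theorem \ref{thm:fano}(b).} The matrix $\E\xi\xi^\T$ has operator norm at most $R^2/d$ and trace at most $R^2$. Its Frobenius norm is therefore at most $R^2/\sqrt d$. Hence
\[
\E\ip\xi{\bar\Sigma\xi}\le R^2\left(\tr(\bar\Sigma^\alpha)/d\right)^{1/\alpha}.
\]
Combine this with (a) and Lemma \ref{lem}(c). \qed

\emph{Corollary \ref{cor:spike}.} Translate $x_0$ to $0$ and let $\xi:=\lambda\sum_{j\in S}\pm e_j$ with independent uniform signs. Then $R^2=k\lambda^2$ and $\E\xi\xi^\T\preceq(R^2/d)\Id$. Given $S$, two values of $\xi$ in an open ball of radius $R/2$ differ in fewer than $k/4$ signs. By symmetry and Hoeffding's inequality, \eqref{eq:small} holds with $\delta=1/2$ and $H=\max\{\log2,k/8\}$. Either \eqref{eq:acc} fails, and the risk is at least $cR^2$, or Theorem \ref{thm:fano}(b) applies. \qed

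\section{Proofs of Proposition \ref{prop} and Theorem \ref{thm:main}}
\emph{Proposition \ref{prop}.} Completing the square shows that $J_y(u)$ is the minimum over $p$ of
\begin{align}\label{eq:square}
\frac{\norm{u-a^2y-\kappa w_p}^2}{2a^2}+\frac\kappa2\norm{y-w_p}^2+\frac14V_p.
\end{align}
Write $V_p=s_p^2-\norm{w_p}^2$, where $s_p^2:=\sum_tp_t\norm t^2$ is linear in $p$. Since $\kappa\ge1/2$, \eqref{eq:square} is jointly convex in $(u,p)$. So $J_y$ is convex. As $\Omega\ge0$, it is admissible.

Translate so that the point of $T$ nearest to $x$ is $0$. Substituting $u=a^2y+ag$ in \eqref{eq:square} gives, up to an additive constant,
\[
\Lambda(y)=\tfrac{a^2}2\norm y^2+L(y),\qquad L(y):=\log\E e^{f_y(g)},
\]
where
\begin{align*}
f_y(g):=\max_p\Big[&\ip g{\tfrac\kappa aw_p}-\tfrac12\norm{\tfrac\kappa aw_p}^2\\
&+\kappa\ip y{w_p}-\tfrac\kappa2\norm{w_p}^2-\tfrac14V_p\Big].
\end{align*}
The function $L$ is convex because $f_y(g)$ is convex in $y$. Taking $p$ concentrated at $0$ shows $L\ge0$.

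Let $\Theta:=\{0\}\cup\{t/\norm t\mid t\in T\setminus\{0\}\}$ and $\eta(y):=\max_{\theta\in\Theta}\ip y\theta$. Then $w_p\in s_p\conv\Theta$. If $s_p\in[i-1,i]$, the second line of the bracket is at most $i\eta(y)-(i-1)^2/4$. Apply Fact \ref{fact:g}(b) to $(i/a)\conv\Theta$ and sum over $i\ge1$. With $\beta(y):=1+\eta(y)+\mathrm w(\Theta)/a$, this gives
\[
0\le L(y)\le\log\sum_{i\ge1}e^{i\beta(y)-(i-1)^2/4}\lesssim\beta(y)^2.
\]
The function $\beta$ is $1$-Lipschitz. By convexity,
\[
\beta(y)\norm{\nabla L(y)}\le\sup_{\norm v\le\beta(y)}L(y+v)\lesssim\beta(y)^2.
\]
The Gaussian maximal inequality gives, for $j=1,2$,
\[
\E\beta(x+j\eps)^2\lesssim Q:=1+\norm x^2+a^{-2}\log|T|.
\]
Since $m(y)=a^2y+\nabla L(y)$, we obtain $\risk_2(\Omega,\{x\})\lesssim Q+na^4$.

For the posterior variance, integration by parts and convexity give
\begin{align*}
\E\tr\Sigma(x+\eps)&=na^2+\E\ip\eps{\nabla L(x+\eps)}\\
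&\le na^2+\E L(x+2\eps)\lesssim na^2+Q.
\end{align*}
Adding the two bounds proves the claim for $\risk_1$. \qed

\emph{Theorem \ref{thm:main}(a).} Let $r\ge1$ satisfy \eqref{eq:fix}. Put $d_j:=2^j\lceil r^2\rceil$, and let $I$ be the first index with $d_I\ge n$. Let $E_j$ attain $H_{d_j}(r)$, with $E_I=\R^n$. Define $F_j:=E_0+\dots+E_j$ and $F_{-1}:=\{0\}$. Let $Q_j$ project onto $F_j\cap F_{j-1}^\perp$. These projections are mutually orthogonal, sum to $\Id$, and satisfy $\operatorname{rank}Q_j\le d_j$.

For $j\ge1$, put $a_j^2:=\frac12(r^2/d_{j-1})^{1/\alpha}\le\frac12$. Since $\operatorname{ran}Q_j\subset E_{j-1}^\perp$, condition \eqref{eq:fix} provides $T_j\subset\operatorname{ran}Q_j$ with
\[
Q_jK\subset T_j+r\Ball,\qquad\log|T_j|\le2a_j^2r^2.
\]
Use the penalty \eqref{eq:design} with $(T_j,a_j)$ on $\operatorname{ran}Q_j$, and the zero penalty on $\operatorname{ran}Q_0$. Their sum is admissible, and its posterior is a product over the blocks.

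Block $0$ contributes at most $2d_0\le4r^2$ to the risk. Since $d_ja_j^{2\alpha}\le r^2$, Proposition \ref{prop} shows that every other block contributes at most $Cr^2$. There are at most $C\log(3n)$ blocks.

\emph{Theorem \ref{thm:main}(b).} Let $\Omega$ be admissible with $\rho^2:=1+\risk_\alpha(\Omega,K)<\infty$. Put $\ell:=\log(3nD)$ and $r^2:=C_2\rho^2\ell^{7\alpha}$, with $C_2$ a large absolute constant. We verify \eqref{eq:fix}. We may assume $r\le D$, since otherwise $H_d(r)=0$.

Let $O$ be Haar distributed on $\mathcal G$, and set $\Sigma_{\mathcal G}:=\E[O^\T\bar\Sigma O]$. By convexity and Lemma \ref{lem}(c), $\tr(\Sigma_{\mathcal G}^\alpha)\le\rho^2$. Given $d\ge1$, let $P$ be the spectral projection of $\Sigma_{\mathcal G}$ for the eigenvalues at most $\sigma^2:=(\rho^2/d)^{1/\alpha}$. Its null space has dimension at most $d$. It commutes with $\mathcal G$, so $PK\subset K$.

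Let $T$ be a maximal $r/4$-separated subset of $PK\cap4r\Ball$. If $|T|\ge2$, let $\xi:=Ov\in K$, with $v$ uniform on $T$ and independent of $O$. Conditioning on $O$ gives \eqref{eq:small} with $R=4r$, $\delta=1/32$ and $H=\log|T|$. Condition \eqref{eq:acc} holds for large $C_2$. Since $\E\ip\xi{\bar\Sigma\xi}\le16\sigma^2r^2$, Theorem \ref{thm:fano}(a) yields
\[
\log|T|\lesssim\sigma^2r^2\ell^6.
\]
This also holds if $|T|=1$.

Now let $s\ge r$. By (i), $PK\cap4s\Ball$ is covered by $|T|$ balls of radius $s/4$. By (ii), followed by $P$, the part of $PK$ in any ball of radius $2s$ lies in a translate of the sum of four copies of $PK\cap4s\Ball$. Hence $\cov(PK,s)\le|T|^4\cov(PK,2s)$. Iterating from $s=r$ until the radius exceeds $D$ gives
\[
H_d(r)\le\log\cov(PK,r)\lesssim r^2\ell^7(\rho^2/d)^{1/\alpha}.
\]
For large $C_2$, this is \eqref{eq:fix}. \qed

\section{Proofs of Corollaries \ref{cor:sparse} and \ref{cor:img}}
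\emph{Corollary \ref{cor:sparse}(a).} The class contains arbitrarily large $k$-dimensional cubes, so every estimator has worst-case risk at least $k$. This suffices if $\lambda>\sqrt n$. Otherwise, apply Corollary \ref{cor:spike} with $d=n$, noting that $k\lambda^2\ge n\lambda^{-2\alpha}$.

\emph{(b).} The posterior is a product of scalar densities proportional to $e^{-U_y}$, where
\[
U_y'(t)=t-y+\operatorname{sign}(t)(\mu-|t|/2)_+\quad(t\ne0).
\]
The function $U_y$ is $\frac12$-strongly convex. Its minimizer $\hat t$ satisfies $|\hat t|\le|y|$ and $|\hat t-y|\le\mu$, and $\hat t=y$ if $|y|\ge2\mu$. Write $\E_y$ for the scalar posterior expectation. Integration by parts gives $\E_y[(t-\hat t)U_y'(t)]=1$, whence $\E_y(t-\hat t)^2\le2$.

Each coordinate therefore has risk at most $C(1+\mu^2\Prob(|y|<2\mu))$. If $\lambda=\tau$, the nonzero entries have magnitude at least $4\mu$ and contribute at most $Ck$ in total. If $\lambda=\lambda_0\ge1$, they contribute at most $Ck\lambda_0^2=Cn\lambda^{-2\alpha}$.

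Consider a zero entry. For $|y|\le\mu/2$, we have $tU_y'(t)\ge\mu|t|/2$. The identities $\E_y[tU_y']=1$ and $\E_y[|t|\,tU_y']=2\E_y|t|$ then give $\E_yt^2\le8/\mu^2$. The posterior mean is odd in $y$ and its derivative is the variance, so $|\E_yt|\le8|y|/\mu^2$. For $|y|>\mu/2$, we use $\E_yt^2\lesssim1+y^2$. This range contributes at most $C\mu^{-4}$ in expectation. As $\mu\ge1/4$, each zero entry has risk at most $C\lambda^{-2\alpha}$.

\emph{(c).} Let $\rho^2:=\risk_\alpha(\Omega,K_\tau)$. For convex $\Omega$, Pr\'ekopa's theorem on marginals of log-concave functions shows that $\frac12\norm y^2-\Lambda(y)$ is convex. Hence $\Id-m$ is monotone and $m$ is nonexpansive.

Let $x$ have $k$ nonzero entries, all equal to $\pm\lambda_0$, and put $R:=\norm x$. Choose $s>1$ with $sx\in K_\tau$. Monotonicity between $x+\eps$ and $sx+\eps$ gives
\[
\E\ip x{x-m(x+\eps)}\le\E\ip x{sx-m(sx+\eps)}\le\rho R.
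\]
So $\Delta:=m(x+\eps)-m(\eps)$ satisfies $\E\ip x\Delta\ge R^2-2\rho R$ and $\norm\Delta\le R$. It follows that $\E\norm{\Delta-x}^2\le4\rho R$ and
\[
\E\norm{m(x+\eps)-x}^2\le8\rho R+2\rho^2.
\]
Either $\rho\ge cR$, or \eqref{eq:acc} holds for the random spikes in the proof of Corollary \ref{cor:spike}. In the latter case, Theorem \ref{thm:fano}(b) gives $\rho^2\ge cn\lambda_0^{-2\alpha}\ell^{-6\alpha}$. Both cases prove the claim, because $R^2=n\lambda_0^{-2\alpha}=k^{\alpha/(\alpha+1)}n^{1/(\alpha+1)}$. \qed

\emph{Corollary \ref{cor:img}.} The sparse row is Corollary \ref{cor:sparse} with $\tau=0$.

\emph{Low rank.} Apply Corollary \ref{cor:spike} with $d=n$, a support made of $k$ random rows, and $\lambda=(N/k)^{1/(2\alpha+2)}$. The resulting matrices have rank at most $k$ and squared norm $(kN)^{\alpha/(\alpha+1)}n^{1/(\alpha+1)}\le N^2$. This gives the lower bound. For the upper bound, $H_d(r)\lesssim kN\ell$ for $r\ge1$ by \cite[Lemma 3.1]{CP}, and $H_d=0$ for $d\ge n$. Apply Theorem \ref{thm:main}(a).

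\emph{Images, lower bounds.} Let $x_0$ be the constant image $0.5$. Let $e_j$ be the normalized indicators of the $d=n/b^2$ dyadic squares of side $b$. Then $\norm{\bar De_j}_1\le4$, so we may take $k=\lfloor N/(4\lambda)\rfloor$ in Corollary \ref{cor:spike}.

For $K_{\rm TV}$, choose $b=1$ and $\lambda=N^{1/(2\alpha+1)}$. For $K_{\rm box}$, choose a power of two $b\asymp N^{1/(2\alpha+3)}$ and $\lambda=b/4$, which respects the box. In both cases $k\lambda^2\asymp d\lambda^{-2\alpha}\asymp N\lambda$. This quantity has order $n^{(\alpha+1)/(2\alpha+1)}$ and $n^{(\alpha+2)/(2\alpha+3)}$, respectively.

\emph{Images, upper bounds.} Let $P_b$ average over the dyadic squares of side $b$. Join each pair of pixels in a square along a row and then a column. Each edge is used by at most $b^3$ pairs, so
\begin{align}\label{eq:poinc}
\norm{x-P_bx}_1\le b\norm{\bar Dx}_1\le bN\quad(x\in K_{\rm TV}).
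\end{align}
The three Haar vectors on such a square have mean zero and entries $\pm1/b$. By \eqref{eq:poinc}, the Haar coefficients at each scale have $l_1$-norm at most $3N$. Modulo constants, $K_{\rm TV}$ thus lies in an $l_1$-ball of radius $CN\ell$. Maurey's covering bound \cite{Ver} gives
\[
H_d(r)\lesssim n\ell^3/r^2\quad(d\ge1).
\]
Since $H_d=0$ for $d\ge n$, \eqref{eq:fix} holds with $r^2=C\ell^2n^{(\alpha+1)/(2\alpha+1)}$.

On $K_{\rm box}$, \eqref{eq:poinc} also gives $\norm{x-P_bx}^2\le bN$. For $r^2\ge N$, take the largest dyadic $b\le\min\{N,r^2/N\}$. This shows that $H_d(r)=0$ for all $d\ge\max\{1,4n^2/r^4\}$. Hence \eqref{eq:fix} holds with $r^2=C\ell^2n^{(\alpha+2)/(2\alpha+3)}$. Theorem \ref{thm:main}(a) completes the proof. \qed

\end{document}
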